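# A Width-Adaptive Dual Newton Method for Entropic Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a dual Newton method that solves entropy-regularized least squares to componentwise relative accuracy $\varepsilon$ in
$$\widetilde O\Big(\min_{r\ge0}\big\{\sqrt{r+1}+(\omega_r^2D/\lambda)^{1/3}\big\}\Big)+\log_2\log_2\varepsilon^{-1}$$
steps. Here $\lambda$ is the regularization parameter, $D$ is the relative entropy of the solution with respect to the starting point, and $\omega_r$ is the Kolmogorov $r$-width of the columns of the forward matrix. The scale-shape method of Barnfield, Burke, Friedlander, and Hoheisel has an $O(\log\varepsilon^{-1})$ bound whose explicit constant is exponential in $1/\lambda$. Our leading term is at most $\widetilde O(\sqrt{\operatorname{rank}})$ and at most $\widetilde O(\lambda^{-1/3})$. Its exponent falls below $1/3$ whenever the widths decay algebraically, and it is polylogarithmic for the Laplace kernels of analytic continuation. The method needs neither $D$ nor the widths, keeps all exponentials polynomially bounded, and retains superlinear-to-quadratic local rates.

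## 1. Introduction

Maximum-entropy inversion is a standard way to extract a nonnegative spectrum or image from blurred measurements [3, 21]. The forward maps in these applications are close to matrices of low rank, and the regularization parameter is small. Both features are usually regarded as bad for a solver. This paper shows that the first compensates for the second.

Let $A\in\mathbb R^{m\times n}$ be nonzero with columns $a_j$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$, $q\in\mathbb R^n_{++}$, and $\lambda>0$. The problem is
$$\min_{x\ge0}\ \frac1{2\lambda}\|Ax-b\|^2+\langle c,x\rangle+\sum_jx_j\log(x_j/q_j).\tag{1.1}$$
Write $x^*$ for its solution and $A_{\max}=\max_j\|a_j\|$.

Barnfield, Burke, Friedlander, and Hoheisel [1, Theorem 5.1] prove that a damped Newton method on a lifted dual of (1.1) converges globally in $O(\log\varepsilon^{-1})$ iterations, with fast local rates. Their constant involves the reciprocal of a lower estimate of the scale variable, and that estimate contains the factor $\exp(-A_{\max}\|b\|/\lambda)$. The resulting guarantee is exponential in $1/\lambda$.

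We measure the difficulty of (1.1) by the widths
$$\omega_r=\min_{\dim S\le r}\ \max_j\operatorname{dist}(a_j,S),\qquad r=0,1,\dots,$$
where $S$ ranges over subspaces of $\mathbb R^m$. Thus $\omega_0=A_{\max}$, and $\omega_r$ is at most the $(r+1)$st singular value of $A$. Let $D_{\rm in}$ be the relative entropy of $x^*$ with respect to the initial primal point (Section 1.1), and put
$$\Theta=\min_{r\ge0}\Big\{\sqrt{r+1}+\big(\omega_r^2D_{\rm in}/\lambda\big)^{1/3}\Big\}.\tag{1.2}$$

**Contributions.** We equip the dual with a barrier whose size is governed by the widths (Section 2), and track a proximal-point sequence by damped Newton steps (Section 3). The bounds of Section 4 lead to Theorem 5.1: from any starting point, $\widetilde O(\Theta)$ steps reach a region where Newton's method converges quadratically with absolute constants. The notation $\widetilde O$ hides logarithms of the data. Section 6 evaluates $\Theta$ for ill-posed kernels, including the one used in [1].

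A *step* costs $O(nm^2+m^3)$ operations in exact real arithmetic, as does forming and factoring the Jacobian in [1]. The theorem concerns the number of steps of a new algorithm. It does not bound the iterations of the algorithm in [1]. Our logarithmic factors are large, and we claim neither practical speed nor a matching lower bound.

### 1.1. Dual formulation

Define
$$x(y)=q\odot\exp(A^\top y-\mathbf 1-c),\qquad \tau(y)=\langle\mathbf 1,x(y)\rangle,$$
$$f(y)=\tau(y)-\langle b,y\rangle,\qquad \Phi(y)=f(y)+\tfrac\lambda2\|y\|^2 .$$
By Fenchel duality [1, Proposition 1.1], $\Phi$ has a unique minimizer $y^*$, and $x^*=x(y^*)$ and $Ax^*+\lambda y^*=b$. Put $\Phi^*=\Phi(y^*)$, $\tau^*=\tau(y^*)$, and
$$\rho(y)=\|\nabla\Phi(y)\|,\qquad D(y)=\mathrm{KL}(x^*\,\|\,x(y)),$$
where $\mathrm{KL}(u\|v)=\sum_j\big(u_j\log(u_j/v_j)-u_j+v_j\big)$. At $z=(y,\tau(y))$, the merit function $\|F(z)\|$ of [1] equals $\rho(y)$.

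The starting point is $y_{\rm in}$, and $D_{\rm in},\tau_{\rm in},\rho_{\rm in}$ are the values of $D,\tau,\rho$ there. For $y_{\rm in}=0$, all three are bounded independently of $\lambda$. Indeed, the last two terms of (1.1) equal $\mathrm{KL}(x\|x(0))-\tau(0)$, so $D(0)\le\mathrm{KL}(\hat x\|x(0))$ for any nonnegative least-squares solution $\hat x$.

Replace $(A,b,q,\lambda)$ by $(A/A_{\max},\,A_{\max}b/\lambda,\,A_{\max}^2q/\lambda,\,1)$ and $y$ by $A_{\max}y$. This multiplies $x,\tau,\Phi,D$ by $A_{\max}^2/\lambda$, multiplies $\rho$ by $A_{\max}/\lambda$, and preserves $\Theta$. **In Lemma 1.1 and Sections 2–4 we therefore assume $\lambda=A_{\max}=1$.**

**Lemma 1.1 (Dual estimates).** *For every $y\in\mathbb R^m$:*

(i) $D(y)=f(y)-f(y^*)+\langle y^*,y-y^*\rangle$, *and* $D(y)+\frac12\|y-y^*\|^2=\Phi(y)-\Phi^*\le\frac12\rho(y)^2$.

(ii) $\tau^*\le D(y)+2\tau(y)$, $\ \tau(y)\le2D(y)+2\tau^*$, *and* $\|x(y)-x^*\|_1^2\le2(\tau(y)+\tau^*)D(y)$.

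(iii) $\|y-y^*\|\le\rho(y)\le\|y-y^*\|+\|x(y)-x^*\|_1$. *If* $\|y-y^*\|\le1$, *then* $\|x(y)-x^*\|_1\le2\tau^*\|y-y^*\|$.

*Proof.* Parts (i) and (iii) follow from $x_j(y)=x_j^*e^{a_j^\top(y-y^*)}$, the identity $Ax^*+y^*=b$, and the 1-strong convexity of $\Phi$.

For part (ii), the quantity $u\log(u/v)-u+v$ is at least $su-(e^s-1)v$ for every real $s$. Taking $s=1$ and $s=-\log2$ gives the first two bounds. The same quantity is at least $(\sqrt u-\sqrt v)^2$, and Cauchy–Schwarz gives the third. ∎

### 1.2. Barrier, prediction, and rank-one relaxation

One stage of the method reduces a bound $\Delta$ on $D(y)$ by a constant factor in $\widetilde O(T)$ steps, where $T$ is of order $\Theta$ up to logarithms. It has three ingredients.

The first is a barrier for the artificial constraints $x_j(y)<\bar\tau$. Its value at the solution is at most $T^2/8$, so it can be given the weight $\mu=\Delta/T^2$. Away from the minimizer of a proximal subproblem, each damped Newton step then gains $\mu$, up to logarithmic factors.

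The second is a proximal-point sequence whose step sizes grow by the factor $1+1/T$. The errors made in predicting each proximal point from its two predecessors sum to $O(\mu T)$.

The predicted point may violate the constraints, so Newton's method cannot be started there. The third ingredient overcomes this. We start at the previous iterate, almost remove the proximal term and the barrier's ridge along the direction of the prediction, and restore them by repeated doubling. This change has rank one and alters the barrier only by a logarithm. It is what allows the two terms in (1.2) to add.

### 1.3. Related work

Several general techniques already give polynomial bounds for (1.1). The function $\Phi$ is quasi-self-concordant [2, 19]. Accelerated Newton methods for this class [5, 9] take $\widetilde O((A_{\max}R)^{2/3})$ steps, where $R\ge\|y_{\rm in}-y^*\|$. Since $y^*=(b-Ax^*)/\lambda$, this is of order $\lambda^{-2/3}$ whenever $b\notin A\mathbb R^n_+$. When the scale $\tau^*$ is prescribed, accelerated entropic gradient methods take $O(\lambda^{-1/2}\log\varepsilon^{-1})$ iterations [15]. Lewis weights were combined with acceleration in [13] and with trust regions in [10]. There a factor $m^{1/3}$ multiplies a power of the inverse accuracy or of a level-set diameter.

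Interior-point methods with explicit barriers take $\widetilde O(\sqrt n)$ steps on entropy and geometric programs [4, 18, 20]. The universal barrier [18] gives $\widetilde O(\sqrt m)$ iterations, but it is not known to be computable with few linear solves. Lee and Sidford [17] obtain $\widetilde O(\sqrt{\operatorname{rank}})$ solves for linear programs. Gradient and cutting-plane methods have cheaper iterations than Newton methods, and we do not compare total arithmetic.

Our barrier is a ridge-regularized version of the Lewis weight barrier of [17]. We use its ellipsoid form, for which see [7, 22]. The update of the ellipsoid is related to the Lewis weight iterations of [11, 12].

The outer iteration is a perturbed exponential multiplier method [23], and Lemma 4.2 adapts the standard Bregman proximal estimate [6]. Laude [16] analyzes such methods with Newton inner solves. Karmarkar, O'Carroll, and Sidford [14] bound the total movement of proximal points to solve matrix games with $\widetilde O(\epsilon^{-2/3})$ matrix–vector products. Their exponent corresponds to our case $r=0$ under $\lambda=\epsilon^2$. Second differences of iterates control extrapolation errors in [24]. To our knowledge, the additive bound (1.2) and the rank-one relaxation are new.

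## 2. Dual under an ellipsoidal barrier

Fix $\bar\eta\in[0,1)$ and two parameters $G\ge1$ and $T\ge4$. Set
$$\begin{gathered}\bar\tau=30(G+\tau_{\rm in}),\qquad Z=100+n+T+\bar\tau+\rho_{\rm in}+(1-\bar\eta)^{-1},\\ L=\lceil26\log Z\rceil,\qquad\delta=Z^{-46}.\end{gathered}\tag{2.1}$$
Then $L\ge100$, $n2^{-L}\le\frac14$, and $n\bar\tau e^{-L/2}\le Z^{-11}$. Call $(G,T)$ *admissible* if $G\ge D_{\rm in}$ and, for some $r\ge0$,
$$T^3\ge4\omega_r^2G\qquad\text{and}\qquad T^2\ge8(1+r\log G).\tag{2.2}$$

The slacks $s_j(y)=\log(\bar\tau/x_j(y))$ are affine, with $s_j(y+h)=s_j(y)-a_j^\top h$. Let $\Omega$ be the open polyhedron on which they are all positive. If $G\ge D_{\rm in}$, then Lemma 1.1(ii) gives $\tau^*\le G+2\tau_{\rm in}$, and hence
$$D(y)\le G\quad\Longrightarrow\quad\tau(y)\le4(G+\tau_{\rm in})\le e^{-2}\bar\tau\quad\Longrightarrow\quad\min_js_j(y)\ge2.\tag{2.3}$$

For $\sigma>0$, $y\in\Omega$, and positive definite $m\times m$ matrices $P$ and $\Gamma$, define
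$$\ell_j=\frac{a_j^\top\Gamma a_j}{\sigma s_j(y)^2},\qquad B_{\sigma,P}(y,\Gamma)=\operatorname{tr}(P\Gamma)-\log\det\Gamma-m+\frac1L\sum_j\ell_j^L .$$
The barrier is $\psi_\sigma(y)=\inf_{\Gamma\succ0}B_{\sigma,I}(y,\Gamma)$. The algorithm never evaluates it, and instead carries $\Gamma$ as a variable.

**Proposition 2.1 (Properties of the barrier).**

(i) *The function $\psi_\sigma$ is finite, nonnegative, and convex on $\Omega$.*

(ii) *If $(G,T)$ is admissible, $\sigma\ge T^3/G$, and $\min_js_j(y)\ge1$, then $\psi_\sigma(y)\le T^2/8$.*

(iii) *Let $v$ be a unit vector, $\theta\in(0,1]$, and $P_\theta=I-(1-\theta)vv^\top$. Then*
$$B_{\sigma,P_\theta}(y,\Gamma)\ge\psi_\sigma(y)-1-\log(1/\theta).$$

*Proof.* Part (i). Nonnegativity follows from $u-\log u-1\ge0$. Any two pairs $(y,\Gamma)$ and $(y',\Gamma')$ are joined by a curve $(y+th,\Gamma^{1/2}e^{tE}\Gamma^{1/2})$ with $E$ symmetric. By Lemma 2.2(i) below, $B_{\sigma,I}$ is convex along this curve. Taking infima over $\Gamma$ and $\Gamma'$ shows that $\psi_\sigma$ is convex.

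Part (ii). Take $r$ as in (2.2). Let $\Pi$ be the orthogonal projector onto a subspace attaining $\omega_r$, and let $\Gamma=I-(1-1/G)\Pi$. Then $a_j^\top\Gamma a_j\le\omega_r^2+1/G\le\sigma/2$, so $\ell_j\le\frac12$. Hence $B_{\sigma,I}(y,\Gamma)\le r\log G+1\le T^2/8$.

Part (iii). Put $\xi=v^\top\Gamma v$ and $\Gamma'=(\Gamma^{-1}+vv^\top)^{-1}$. Then $\Gamma'\preceq\Gamma$, $v^\top\Gamma'v\le1$, and $\det\Gamma'=\det\Gamma/(1+\xi)$. In particular,
$$\operatorname{tr}\Gamma'\le\operatorname{tr}\big((I-vv^\top)\Gamma\big)+1=\operatorname{tr}(P_\theta\Gamma)-\theta\xi+1.$$
No $\ell_j$ increases when $\Gamma$ is replaced by $\Gamma'$. Therefore
$$B_{\sigma,I}(y,\Gamma')\le B_{\sigma,P_\theta}(y,\Gamma)+1+\log(1+\xi)-\theta\xi .$$
Finally, $\log(1+\xi)\le\log(1/\theta)+\log(1+\theta\xi)\le\log(1/\theta)+\theta\xi$. ∎

Up to an additive constant, every subproblem that we solve has the form
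$$J(y,\Gamma)=f(y)-\langle g,y\rangle+\frac\kappa2(y-\tilde y)^\top P(y-\tilde y)+\mu B_{\sigma,P}(y,\Gamma),\tag{2.4}$$
where $g,\tilde y\in\mathbb R^m$, $\mu>0$, and
$$\kappa\ge\mu\sigma,\qquad\kappa P\succeq Z^{-11}I.\tag{2.5}$$
Such a function is bounded below. At a point $(y,\Gamma)$, put $X=\operatorname{Diag}(x(y))$ and
$$H=\frac{\kappa P+AXA^\top}\mu+\sum_j\ell_j^L\frac{a_ja_j^\top}{s_j^2},\qquad N=P+\sum_j\ell_j^{L-1}\frac{a_ja_j^\top}{\sigma s_j^2},\qquad M=\Gamma^{1/2}N\Gamma^{1/2}.$$
For a direction $(h,E)$ with $E$ symmetric, define
$$|(h,E)|^2=h^\top Hh+\operatorname{tr}(ME^2),\qquad|(h,E)|_\infty=\max\Big\{\|E\|,\ \max_j\frac{|a_j^\top h|}{s_j}\Big\},$$
where $\|E\|$ is the spectral norm.

**Lemma 2.2 (Curvature).** *Let $\phi(t)=\mu^{-1}J(y+th,\Gamma^{1/2}e^{tE}\Gamma^{1/2})$.*

(i) *Both $\phi$ and the restriction of $B_{\sigma,P}$ to this curve are convex, and*
$$\phi'(0)=\mu^{-1}\langle\nabla_yJ,h\rangle+\operatorname{tr}((M-I)E).$$

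(ii) *If $|(h,E)|_\infty\le\frac1{8L}$, then $\frac18|(h,E)|^2\le\phi''(t)\le14L\,|(h,E)|^2$ for $t\in[0,1]$.*

(iii) *If $\frac34I\preceq M\preceq\frac32I$, then $|(h,E)|_\infty\le3|(h,E)|$.*

*Proof.* Zero columns contribute only constants and may be ignored. Put $w_j=\ell_j^L$, $v_j=\Gamma^{1/2}a_j/\|\Gamma^{1/2}a_j\|$, and $\hat P=\Gamma^{1/2}P\Gamma^{1/2}$. Then
$$M=\hat P+\sum_jw_jv_jv_j^\top.\tag{2.6}$$

Part (i). Along the curve, the log-determinant is affine, and the trace term has second derivative $\operatorname{tr}(\hat PE^2e^{tE})\ge0$. Fix $j$ and write
$$\zeta(t)=\log\ell_j(t),\qquad u(t)=\frac{a_j^\top h}{s_j(y+th)},\qquad m_i(t)=\frac{v_j^\top E^ie^{tE}v_j}{v_j^\top e^{tE}v_j}\quad(i=1,2).$$
Then $m_1^2\le m_2$ and
$$\zeta'=m_1+2u,\qquad\zeta''=m_2-m_1^2+2u^2\ge0.$$
The term $\ell_j^L/L$ has first derivative $w_j\zeta'$ and second derivative $w_j(\zeta''+L\zeta'^2)\ge0$. The remaining terms of $J$ are convex in $y$. This proves (i), without using (2.5).

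Part (ii). We have $\zeta''+\zeta'^2=m_2+4m_1u+6u^2$, which lies between $\frac14(m_2+u^2)$ and $7(m_2+u^2)$. Hence
$$\tfrac14w_j(m_2+u^2)\le(\ell_j^L/L)''\le7L\,w_j(m_2+u^2).$$
On $[0,1]$ we have $L|\zeta'|\le0.4$, and $m_2$ and $u^2$ stay within a factor $1.01$ of their initial values. So $w_j(m_2+u^2)$ stays within a factor 2 of its initial value. The same is true of $\operatorname{tr}(\hat PE^2e^{tE})$.

It remains to treat $h^\top(\kappa P+AX(t)A^\top)h$. If $s_j(y)\le L$, then $|a_j^\top h|\le\frac18$, and $x_j$ changes by a factor of at most $e^{1/8}$. The other columns have slack at least $L/2$ throughout. By (2.5), their total contribution to $AX(t)A^\top$ is at most $n\bar\tau e^{-L/2}I\preceq\kappa P$. Thus $\kappa P+AX(t)A^\top$ also stays within a factor 2 of its initial value. Adding the terms and using (2.6) gives (ii).

Part (iii). By (2.6), $w_j\le\frac32$, so $\ell_j\le\frac32$. The terms of (2.6) with $\ell_j<\frac12$ sum to at most $n2^{-L}I\preceq\frac14I$. For the other terms,
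$$\Gamma^{-1/2}v_jv_j^\top\Gamma^{-1/2}=\frac{a_ja_j^\top}{\sigma\ell_js_j^2}\preceq\frac{2a_ja_j^\top}{\sigma s_j^2}.$$
Since $M\succeq\frac34I$ and $\sigma\le\kappa/\mu$, it follows that
$$\tfrac\sigma2\Gamma^{-1}\preceq\sigma P+2\sum_jw_j\frac{a_ja_j^\top}{s_j^2}\preceq2H.$$
Cauchy–Schwarz now gives $(a_j^\top h)^2/s_j^2\le\ell_j\sigma\,h^\top\Gamma^{-1}h\le6h^\top Hh$. Also $\|E\|^2\le\frac43\operatorname{tr}(ME^2)$. ∎

## 3. Damped Newton on the barrier dual

This section states the method from the inside out, and then bounds the cost of its two inner routines.

### 3.1. Corrector and continuation

The corrector updates $y$ and $\Gamma$ together. Each pass through it is one step. It uses the gradient
$$\nabla_yJ=Ax(y)-b-g+\kappa P(y-\tilde y)+2\mu\sum_j\ell_j^La_j/s_j .$$

> **Algorithm 1 (Corrector).** Input: $J$ as in (2.4)–(2.5), $y\in\Omega$, and $\Gamma\succ0$.
>
> 1. Set $\nu_\Gamma^2=\operatorname{tr}\big(N\Gamma+(N\Gamma)^{-1}\big)-2m$. If $\nu_\Gamma\le\frac14$, set $h=-(\mu H)^{-1}\nabla_yJ$. Otherwise set $h=0$.
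> 2. Set $\nu^2=\nu_\Gamma^2+h^\top Hh$. If $4\nu^2\le\delta$, return $(y,\Gamma)$.
> 3. With $\alpha=1/(20L(1+\nu^2))$, replace $(y,\Gamma)$ by $(y+\alpha h,\ (1-\alpha)\Gamma+\alpha N^{-1})$, and go to 1.

Let $J_\theta$, $0<\theta\le1$, be a family of functions of the form (2.4) that is affine and nondecreasing in $\theta$. Given $\gamma\in(0,1]$ and an integer $i_*\ge0$, put $\theta_i=(1+\gamma)^{i-i_*}$. *Continuation* applies Algorithm 1 to $J_{\theta_0},\dots,J_{\theta_{i_*}}=J_1$ in turn, starting each call at the preceding output.

### 3.2. Stages and the complete algorithm

A stage receives a point $y_0\in\Omega$ and a number $\Delta\in[Z^{-6},G]$. Its parameters are
$$\mu=\frac\Delta{T^2},\qquad\sigma=\frac T\mu,\qquad t_k=\frac1T\Big(1+\frac1T\Big)^{k-K},\qquad\kappa_k=1+\frac1{t_k},$$
where $K$ is the least positive integer for which $t_1\le Z^{-11}$. Thus $K=O(TL)$. Since $\sum_{k=1}^Kt_k=1+1/T-Tt_1$, we have, for $1\le k\le K$,
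$$Z^{-8}\le\mu\le\frac\Delta{16}\le\frac Z{16},\qquad T\le\kappa_k\le Z^{12},\qquad K\le Z^3,\qquad1\le\sum_{k=1}^Kt_k\le2.\tag{3.1}$$
The stage computes approximate minimizers $(y_k,\Gamma_k)$ of
$$\Phi(y)+\frac1{2t_k}\|y-y_{k-1}\|^2+\mu B_{\sigma,I}(y,\Gamma),\tag{3.2}$$
and records the vectors
$$g_k=(y_{k-1}-y_k)/t_k-y_k.\tag{3.3}$$

> **Algorithm 2 (Stage).** Input: $y_0$ and $\Delta$.
>
> 1. Obtain $(y_1,\Gamma_1)$ by continuation from $(y_0,I)$ on
> $$J_\theta=\Phi(y)+\frac1{2t_1}\|y-y_0\|^2+\mu B_{\sigma\theta^{-1/L},\,I}(y,\Gamma).$$
> Use $\gamma=1/T$ and the least $i_*\ge0$ with $\sigma\theta_0^{-1/L}\ge2$.
> 2. For $k=2,\dots,K$, form the prediction $\tilde y_k=(y_{k-1}-t_kg_{k-1})/(1+t_k)$. Choose a unit vector $v$ whose span contains $\tilde y_k-y_{k-1}$, and let $P_\theta=I-(1-\theta)vv^\top$. Obtain $(y_k,\Gamma_k)$ by continuation from $(y_{k-1},\Gamma_{k-1})$ on
> $$J_\theta=f(y)-\langle g_{k-1},y\rangle+\frac{\kappa_k}2(y-\tilde y_k)^\top P_\theta(y-\tilde y_k)+\mu B_{\sigma,P_\theta}(y,\Gamma).$$
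> Use $\gamma=1$ and $i_*=\lceil11\log_2Z\rceil$.
> 3. Return $y_K$.

Both families are affine and nondecreasing in $\theta$, and in both cases $J_1$ equals (3.2) up to a constant.

The complete method searches for an admissible pair. Below, $C_0$ is an absolute constant fixed in the proof of Theorem 5.1.

> **Algorithm 3 (Width-adaptive dual Newton).** Input: $y_{\rm in}$, $\bar\eta\in[0,1)$, and $\{\eta_k\}\subset[0,\bar\eta]$.
>
> *Global phase.* For $T=4,8,16,\dots$ and each $G\in\{1,2,4,\dots\}$ with $G\le2+\rho_{\rm in}^2$, run the following trial. Abandon the trial if it exceeds $C_0TL^6$ corrector steps.
>
> 1. Set $y=y_{\rm in}$ and $\Delta=G$.
> 2. While $\Delta\ge Z^{-6}$, replace $y$ by the output of Algorithm 2 on $(y,\Delta)$, and replace $\Delta$ by $\frac34\Delta$.
> 3. Set $y^0=b-Ax(y)$. If $y^0\in\Omega$, evaluate $\rho(y^0)$, and end the global phase if $\rho(y^0)\le(1-\bar\eta)/10$.
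>
> *Local phase.* For $k=0,1,\dots$, set $y^{k+1}=y^k+d^k$, where
> $$\|\nabla\Phi(y^k)+\nabla^2\Phi(y^k)d^k\|\le\eta_k\rho(y^k).$$

### 3.3. Well-posedness and cost of the inner routines

Every function passed to Algorithm 1 satisfies (2.5), whether or not $(G,T)$ is admissible. In line 1 of Algorithm 2, the parameter $\sigma\theta_i^{-1/L}$ is at most $\max\{\sigma,4\}$, and $\mu\max\{\sigma,4\}\le Z\le\kappa_1$. In line 2, we have $\kappa_k\ge T=\mu\sigma$ and $\kappa_k\theta_0\ge Z^{-11}$.

**Lemma 3.1 (Corrector termination).** *The iterates of Algorithm 1 satisfy $y\in\Omega$ and $\Gamma\succ0$. If initially $J-\inf J=\mu\mathcal G$, then the algorithm stops after $O(L^2+L^3\mathcal G)$ steps at a point with $J-\inf J\le\mu\delta$.*

*Proof. Descent.* Let $e_i>-1$ be the eigenvalues of $M^{-1}-I$. Then $\nu_\Gamma^2=\sum_ie_i^2/(1+e_i)$. Hence $|e_i|\le\nu+\nu^2\le\frac54(1+\nu^2)$ and $\alpha|e_i|\le\frac1{16L}$.

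The updated matrix is $\Gamma^{1/2}e^E\Gamma^{1/2}$ with $E=\log(I+\alpha(M^{-1}-I))$. The matrix $E$ commutes with $M$, and its eigenvalues are $\pi_i\alpha e_i$ with $\pi_i\in[0.9,1.1]$. So $\|E\|\le\frac1{8L}$.

If $\nu_\Gamma\le\frac14$, then $|e_i|\le\frac5{16}$ and $\frac34I\preceq M\preceq\frac32I$. Lemma 2.2(iii) then gives $|(\alpha h,0)|_\infty\le3\alpha\nu\le\frac1{8L}$. Otherwise $h=0$. In both cases the new point is feasible, and Lemma 2.2(ii) applies to $(\alpha h,E)$. Moreover,
$$\phi'(0)=-\alpha h^\top Hh-\alpha\sum_i\frac{\pi_ie_i^2}{1+e_i}\le-0.9\alpha\nu^2,\qquad|(\alpha h,E)|^2\le1.21\alpha^2\nu^2 .$$
Thus $J/\mu$ decreases by at least
$$0.9\alpha\nu^2-7L\cdot1.21\alpha^2\nu^2\ge\frac{\nu^2}{50L(1+\nu^2)}.\tag{3.4}$$

*Certificate.* Suppose $\nu\le\frac1{384L}$, and take any direction with $|(h',E')|=1$. Cauchy–Schwarz gives $\phi'(0)\ge-\nu$. By Lemma 2.2(ii) and (iii),
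$$\phi(t)\ge\phi(0)-\nu t+t^2/16\qquad\text{for }0\le t\le\tfrac1{24L}.$$
At $t=\frac1{24L}$ the right side is at least $\phi(0)$. By convexity, $\phi(t)\ge\phi(0)$ for all larger $t$ in the domain. Every feasible pair lies on such a curve, so
$$J-\inf J\le4\mu\nu^2.\tag{3.5}$$
This applies at termination and gives the stated accuracy.

*Count.* By (3.4), there are $O(L^3\mathcal G)$ steps with $\nu>\frac1{384L}$. At any other nonterminal step, the current gap $\mathcal G'=(J-\inf J)/\mu$ is at most 1 by (3.5), and it decreases by at least $\max\{\mathcal G',\delta\}/(400L)$. There are $O(L\log\delta^{-1})=O(L^2)$ such steps. ∎

**Lemma 3.2 (Cost of continuation).** *Let $J_i^*=\inf J_{\theta_i}$ for $-1\le i\le i_*$, and let $J^{\rm start}$ be the value of $J_{\theta_0}$ at the starting pair. Continuation takes*
$$O\Big((i_*+1)L^2+\frac{L^3}\mu\big[J^{\rm start}-J_{-1}^*+\gamma(J^*_{i_*}-J^*_{-1})\big]\Big)$$
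*steps.*

*Proof.* Since the family is affine, $J_{\theta_{i+1}}=J_{\theta_i}+(1+\gamma)(J_{\theta_i}-J_{\theta_{i-1}})$. Evaluate this at the output of call $i$. The initial gap of call $i+1$ is then at most
$$(1+\gamma)(J^*_i-J^*_{i-1})-(J^*_{i+1}-J^*_i)+3\mu\delta .$$
Sum over $0\le i<i_*$, add the first gap $J^{\rm start}-J_0^*$, and use $J^*_{i_*-1}\le J^*_{i_*}$. The total is at most the bracketed quantity plus $3i_*\mu\delta$. Now apply Lemma 3.1. ∎

## 4. Bounds

The four lemmas of this section show that a stage contracts $D$ and takes $O(TL^5)$ steps.

**Standing setup.** The pair $(G,T)$ is admissible, and the input of Algorithm 2 satisfies
$$Z^{-6}\le\Delta\le G,\qquad D(y_0)\le\Delta,\qquad\Phi(y_0)-\Phi^*+\Delta\le Z^2/2.\tag{4.1}$$
By (2.3) and Proposition 2.1(ii),
$$0\le\mu\psi_\sigma\le\Delta/8\quad\text{at }y^*\text{ and on the closed unit ball around }y_0.\tag{4.2}$$
Put $\hat f=f+\mu\psi_\sigma$ and $f_0=\hat f(y_0)$. For $k\ge1$, put
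$$f_k=f(y_k)+\mu B_{\sigma,I}(y_k,\Gamma_k),\qquad\varphi_k(y)=\hat f(y)-f_k-\langle g_k,y-y_k\rangle .$$
Then $f_k\ge\hat f(y_k)$. Finally, let $\Phi_k=f_k+\frac12\|y_k\|^2\ge\Phi(y_k)$ and $\bar\delta=\mu Z^{-10}$. By (3.1), $(K+2)\bar\delta\le\mu/2$.

**Lemma 4.1 (Approximate subgradients).** *For $1\le k\le K$:*

(i) $\Phi(y_k)\le\Phi(y_0)+\Delta/4$, $\ \|y_k-y^*\|\le Z$, *and* $\|y_k-y_{k-1}\|^2\le t_kZ^2$.

(ii) $\varphi_k(y)\ge-\mu Z^{-13}(1+\|y-y_k\|^2)$ *on $\Omega$. In particular, $\varphi_k(y)\ge-\bar\delta$ if $\|y-y_k\|\le Z$.*

*Proof.* Part (i). The pair $(y_k,\Gamma_k)$ minimizes (3.2) to within $\mu\delta$. Comparison with $y_{k-1}$ gives
$$\Phi_k+\frac1{2t_k}\|y_k-y_{k-1}\|^2\le\Phi_{k-1}+\mu\delta.\tag{4.3}$$
By induction and (4.2), the right side is at most $\Phi(y_0)+\Delta/4$, which is at most $\Phi^*+Z^2/2$. The claims follow from Lemma 1.1(i).

Part (ii). The quadratic $\frac12\|y\|^2+\frac1{2t_k}\|y-y_{k-1}\|^2$ has Hessian $\kappa_kI$, and its gradient at $y_k$ is $-g_k$. Approximate optimality therefore gives
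$$\varphi_k(y)\ge-\mu\delta-\tfrac{\kappa_k}2\|y-y_k\|^2\qquad(y\in\Omega).$$
The function $\varphi_k$ is convex and $\varphi_k(y_k)\le0$. Hence, for $s\in(0,1]$,
$$\varphi_k(y)\ge s^{-1}\varphi_k\big(y_k+s(y-y_k)\big)\ge-\frac{\mu\delta}s-\frac{s\kappa_k}2\|y-y_k\|^2 .$$
Take $s=Z^{-33}$ and use (3.1). ∎

Define the two linearization errors
$$\begin{aligned}\beta_k&=f_k-f_{k-1}-\langle g_{k-1},y_k-y_{k-1}\rangle&&(k\ge2),\\ \beta_k'&=f_{k-1}-f_k-\langle g_k,y_{k-1}-y_k\rangle&&(k\ge1).\end{aligned}$$
They dominate $\varphi_{k-1}(y_k)$ and $\varphi_k(y_{k-1})$, respectively, so both are at least $-\bar\delta$. With $\bar d=\Delta/8+\bar\delta$, define the potentials
$$\begin{aligned}U_k&=\langle g_k,y_k\rangle+\tfrac12\|g_k\|^2-f_k+\Phi^*+\bar d&&(k\ge1),\\ V_k&=f_k-f(y^*)+\langle y^*,y_k-y^*\rangle&&(k\ge0).\end{aligned}$$

**Lemma 4.2 (Contraction).** *We have $U_k\ge0$, $\ \sum_{k=1}^Kt_kU_k\le2\Delta$, and $D(y_K)\le\frac34\Delta$.*

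*Proof.* The inequality $\varphi_k(y^*)\ge-\bar\delta$ and (4.2) give $\langle g_k,y_k\rangle-f_k\ge\langle g_k,y^*\rangle-f(y^*)-\bar d$. Hence $U_k\ge\frac12\|g_k+y^*\|^2\ge0$. Lemma 1.1(i) gives $V_k\ge D(y_k)\ge0$ and $V_0\le\frac98\Delta$.

By (3.3) and direct expansion,
$$\begin{aligned}V_{k-1}-V_k&=\beta_k'+t_k\langle g_k+y^*,\,g_k+y_k\rangle,\\ U_k+V_k-\bar d&=\langle g_k+y^*,\,g_k+y_k\rangle-\tfrac12\|g_k+y^*\|^2 .\end{aligned}$$
Therefore
$$V_{k-1}-V_k\ge t_k(U_k+V_k-\bar d)-\bar\delta.\tag{4.4}$$
Summing (4.4) gives $\sum_kt_kU_k\le V_0+2\bar d+K\bar\delta\le2\Delta$.

Dropping $U_k$ from (4.4) gives $(1+t_k)(V_k-\bar d)\le V_{k-1}-\bar d+\bar\delta$. Since $V_0-\bar d\le\Delta$ and $\prod_k(1+t_k)\ge2$, we obtain
$$V_K\le\bar d+\Delta/2+K\bar\delta\le\tfrac34\Delta.\qquad∎$$

The cost of the $k$th proximal step will be controlled by the prediction error
$$\chi_k=\beta_k+\frac{\kappa_k}2\|y_k-\tilde y_k\|^2\qquad(k\ge2).$$

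**Lemma 4.3 (Total prediction error).** $\sum_{k=2}^K\chi_k\le3\mu T$.

*Proof.* Let $p_k=g_k-g_{k-1}$. The definitions give $p_k=\kappa_k(\tilde y_k-y_k)$ and $\beta_k+\beta_k'=\langle p_k,y_k-y_{k-1}\rangle$. Hence
$$U_{k-1}-U_k=\beta_k+\tfrac12\|p_k\|^2-\langle p_k,g_k+y_k\rangle=\beta_k+\tfrac12\|p_k\|^2+\frac{\beta_k+\beta_k'}{t_k}.$$
Multiplying by $t_k=(1+t_k)/\kappa_k$ yields the identity
$$t_k(U_{k-1}-U_k)=(1+t_k)\chi_k+\beta_k'.$$
Since $\chi_k,\beta_k'\ge-\bar\delta$, it follows that $\chi_k\le t_k(U_{k-1}-U_k)+2\bar\delta$. Sum by parts, using $t_{k+1}-t_k=t_k/T$ and Lemma 4.2:
$$\sum_{k=2}^K\chi_k\le t_1U_1+\frac1T\sum_{k=1}^{K-1}t_kU_k+2K\bar\delta\le t_1U_1+2\mu T+\mu .$$

It remains to show that $t_1U_1\le\mu$. By (4.2), the subgradients of $\mu\psi_\sigma$ at $y_0$ have norm at most $\Delta/8$. By (4.1), (2.3), and Lemma 1.1, $\rho(y_0)\le Z+2e^{-2}\bar\tau$. So $\Phi+\mu\psi_\sigma$ has a subgradient of norm at most $2Z$ at $y_0$. With $\xi=\|y_1-y_0\|$, inequality (4.3) gives
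$$\frac{\xi^2}{2t_1}\le2Z\xi+\mu\delta\le\frac{\xi^2}{4t_1}+4Z^2t_1+\mu\delta .$$
Thus $\xi^2/(2t_1)\le8Z^{-9}+2\mu\delta\le\mu/2$. Finally,
$$U_1=\tfrac12\|g_1+y_1\|^2-\Phi_1+\Phi^*+\bar d\le\frac{\xi^2}{2t_1^2}+\bar d,$$
and $t_1\bar d\le Z^{-10}\le\mu/2$. ∎

**Lemma 4.4 (Cost of a stage).** *Algorithm 2 takes $O(TL^5)$ steps.*

*Proof.* We bound the quantities in Lemma 3.2.

*Line 1.* Since $\sigma\ge1/Z$, we have $i_*=O(TL^2)$. At $(y_0,I)$ with $\theta=\theta_0$, every $\ell_j$ is at most $\frac12$. So $J^{\rm start}\le\Phi(y_0)+\mu$. Convexity of $\Phi$ and nonnegativity of the barrier term give
$$J^*_{-1}\ge\Phi(y_0)-\tfrac{t_1}2\rho(y_0)^2\ge\Phi(y_0)-\mu .$$
By (4.2), $J^*_{i_*}\le\Phi(y_0)+\mu T^2/8$. As $\gamma=1/T$, line 1 takes $O(TL^4)$ steps.

*Line 2.* Fix $k\ge2$, and subtract the constant $f_{k-1}-\langle g_{k-1},y_{k-1}\rangle$ from $J_\theta$. Evaluating $J_1$ at $(y_k,\Gamma_k)$ gives $J^*_{i_*}\le\chi_k$.

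By (3.3),
$$\tilde y_k-y_{k-1}=\frac{t_k}{t_{k-1}(1+t_k)}(y_{k-1}-y_{k-2}),$$
so Lemma 4.1(i) gives $\kappa_k\|\tilde y_k-y_{k-1}\|^2\le2Z^2$. This displacement is parallel to $v$, and $B_{\sigma,P_\theta}\le B_{\sigma,I}$. Hence
$$J^{\rm start}\le\tfrac12\theta_0\kappa_k\|\tilde y_k-y_{k-1}\|^2\le Z^{-9}\le\mu .$$

Now let $\theta=\theta_{-1}\ge Z^{-11}/4$. Proposition 2.1(iii) and $P_\theta\succeq\theta I$ give
$$J_\theta(y,\Gamma)\ge\varphi_{k-1}(y)+\frac{\theta\kappa_k}2\|y-\tilde y_k\|^2-\mu\big(1+\log(4Z^{11})\big).$$
Since $\|y-y_{k-1}\|^2\le2\|y-\tilde y_k\|^2+Z^2$, Lemma 4.1(ii) yields
$$\varphi_{k-1}(y)\ge-\mu-2\mu Z^{-13}\|y-\tilde y_k\|^2 .$$
Moreover $2\mu Z^{-13}\le\theta\kappa_k/2$. Therefore $J^*_{-1}\ge-\mu(2+\log(4Z^{11}))\ge-\mu L$.

Here $i_*=O(L)$, so the $k$th continuation takes $O\big(L^3(3L+\chi_k/\mu)\big)$ steps. By Lemma 4.3, the sum over $k$ is $O(KL^4+TL^3)=O(TL^5)$. ∎

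## 5. Convergence

We return to general $\lambda$ and $A_{\max}$. Algorithm 3 is run on the normalized problem, and its iterates are converted back to the original units.

**Theorem 5.1 (Iteration complexity and asymptotic rates).** *Let $y_{\rm in}\in\mathbb R^m$, $\bar\eta\in[0,1)$, and $\{\eta_k\}\subset[0,\bar\eta]$. Let $\Theta$ be given by (1.2), and put*
$$\Lambda=\log\Big(n+\frac2{1-\bar\eta}+\frac{A_{\max}^2\tau_{\rm in}+A_{\max}\rho_{\rm in}}\lambda\Big).$$
*The global phase of Algorithm 3 ends after $O(\Theta\Lambda^8)$ steps, with an absolute implied constant.*

*For the local iterates, write $x^k=x(y^k)$, $z^k=(y^k,\tau(y^k))$, and $\rho_k=A_{\max}\rho(y^k)/\lambda$. Then $\rho_0\le(1-\bar\eta)/10$ and*
$$\rho_{k+1}\le\eta_k\rho_k+4\rho_k^2\le\frac{1+\bar\eta}2\,\rho_k\qquad(k\ge0).\tag{5.1}$$
*In addition, the following hold.*

1. *Iteration complexity. For $\varepsilon\in(0,\frac12)$, the total number of steps needed to reach $\rho_k\le\varepsilon$ is at most*
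$$O(\Theta\Lambda^8)+\frac{\log\varepsilon^{-1}}{\log(2/(1+\bar\eta))}.$$
*If $\eta_k\le\rho_k$ for all $k$, in particular for exact solves, it is at most*
$$O(\Theta\Lambda^8)+\log_2\log_2\varepsilon^{-1}.$$

2. *Asymptotic rates. Let $z^*=(y^*,\tau^*)$. If $\eta_k\to0$, then $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$. If $\eta_k=O(\rho_k^p)$ with $p\in(0,1]$, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^{1+p})$.*

3. *Primal iterates. For every $k$, $\ \max_j|\log(x_j^k/x_j^*)|\le A_{\max}\|y^k-y^*\|\le\rho_k$.*

4. *Size of the exponentials. Every vector $x(y)$ evaluated in either phase has entries at most $30\big(\tau_{\rm in}+\rho_{\rm in}^2/\lambda+2\lambda/A_{\max}^2\big)$.*

*Proof.* The statement is invariant under the normalization of Section 1.1, so assume $\lambda=A_{\max}=1$.

*Step (a): An admissible trial succeeds.* Let $(G,T)$ be admissible. By Lemma 1.1(i), the pair $(y_{\rm in},G)$ satisfies (4.1). Lemmas 4.1(i) and 4.2 show that the last two inequalities of (4.1) are preserved when $(y_0,\Delta)$ is replaced by $(y_K,\frac34\Delta)$. There are $O(L)$ stages. By Lemma 4.4, the trial takes at most $C_0TL^6$ steps for an absolute constant $C_0$. This is the constant used in Algorithm 3, so the trial is not abandoned.

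The last stage ends with $D(y)<Z^{-6}$. Since $y^*=b-Ax^*$, Lemma 1.1(ii) and (2.3) give
$$\|y^0-y^*\|\le\|x(y)-x^*\|_1\le(\bar\tau Z^{-6})^{1/2}\le Z^{-5/2}.$$
Hence $y^0\in\Omega$. By Lemma 1.1(iii),
$$\rho(y^0)\le(1+2\tau^*)Z^{-5/2}\le Z^{-3/2}\le(1-\bar\eta)/10 .$$

*Step (b): Cost of the search.* Let $G^*$ be the least power of two that is at least $\max\{1,D_{\rm in}\}$. Since $D_{\rm in}\le\rho_{\rm in}^2/2$, the value $G^*$ is among those tried. Let $T^*\ge4$ be the least power of two for which $(G^*,T^*)$ is admissible.

We have $\omega_r^2G^*\le2+2\omega_r^2D_{\rm in}$ and $\log G^*=O(\Lambda)$. So (2.2) gives $T^*=O(\Theta\Lambda^{1/2})$. The choice $r=0$ also gives $T^*=O((G^*)^{1/3})$, and therefore $L=O(\Lambda)$ in every trial with $T\le T^*$.

For each $T$ there are $O(\Lambda)$ trials of $O(T\Lambda^6)$ steps each. By Step (a), the search ends no later than $T=T^*$. Its total cost is $O(T^*\Lambda^7)=O(\Theta\Lambda^8)$. Whichever trial ends the search, the exit test guarantees $\rho_0\le(1-\bar\eta)/10$.

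*Step (c): Local contraction.* This is the usual inexact Newton argument [8] with explicit constants. Suppose $\rho_k\le(1-\bar\eta)/10$, and put $W=\nabla^2\Phi(y^k)=I+A\operatorname{Diag}(x^k)A^\top$. Then $\|Wd^k\|\le2\rho_k$. Consequently $\|d^k\|\le2\rho_k\le1$ and $(d^k)^\top Wd^k\le4\rho_k^2$. With $u_j=a_j^\top d^k$,
$$\nabla\Phi(y^{k+1})=\nabla\Phi(y^k)+Wd^k+\sum_ja_jx_j^k\,(e^{u_j}-1-u_j).$$
Since $|e^u-1-u|\le u^2$ for $|u|\le1$, the last sum has norm at most $\sum_jx_j^ku_j^2\le4\rho_k^2$. Induction proves (5.1).

*Part 1.* The first bound follows from (5.1). If $\eta_k\le\rho_k$, then $5\rho_{k+1}\le(5\rho_k)^2$. As $5\rho_0\le\frac12$, we get $\rho_k\le2^{-2^k}$.

*Part 2.* By Lemma 1.1(iii), both $\rho_k$ and $\|z^k-z^*\|$ lie between $\|y^k-y^*\|$ and $(1+2\tau^*)\|y^k-y^*\|$. The rates follow from (5.1).

*Part 3.* We have $\log(x_j^k/x_j^*)=a_j^\top(y^k-y^*)$ and $\|y^k-y^*\|\le\rho_k$.

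*Part 4.* Membership in $\Omega$ is a linear test. By Lemma 3.1, the global phase evaluates $x(y)$ only on $\Omega$, where $x_j(y)<\bar\tau\le30(\tau_{\rm in}+\rho_{\rm in}^2+2)$. In the local phase, Part 3 and Lemma 1.1 give $x_j^k\le e^{0.1}\tau^*\le e^{0.1}(\rho_{\rm in}^2/2+2\tau_{\rm in})$. ∎

## 6. Ill-posed kernels

The same algorithm attains each of the following bounds, without being told which case applies.

**Corollary 6.1 (Dependence on the regularization parameter).**

(i) *For every $A$,*
$$\Theta\le\min\Big\{\sqrt{1+\operatorname{rank}A},\ \ 1+\big(A_{\max}^2D_{\rm in}/\lambda\big)^{1/3}\Big\}.$$

(ii) *If $\omega_r\le C(r+1)^{-\vartheta}$ for all $r$, where $\vartheta\ge0$, then*
$$\Theta\le1+2\big(C^2D_{\rm in}/\lambda\big)^{1/(3+4\vartheta)}.$$

(iii) *Let $A_{ij}=e^{-t_i\xi_j}+e^{-(\beta-t_i)\xi_j}$, with $t_i\in[0,\beta]$ and $\xi_j\in[\xi_-,2^R\xi_-]$, where $\xi_->0$ and $R\ge1$ is an integer. Then*
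$$\Theta=O\Big(\sqrt{R\log(2+mD_{\rm in}/\lambda)}\Big).$$

*Proof.* We may assume $D_{\rm in}>0$. For part (i), take $r=\operatorname{rank}A$ and $r=0$. For part (ii), take $r+1=\lceil(C^2D_{\rm in}/\lambda)^{2/(3+4\vartheta)}\rceil$.

For part (iii), let $\xi\in[a,2a]$ with $a>0$, and let $t\ge0$. Expand
$$e^{-t\xi}=e^{-2at}\sum_{l\ge0}\frac{t^l(2a-\xi)^l}{l!}.$$
The terms with $l\ge k$ sum to at most $2^{-k}e^{-2at}\sum_l(2at)^l/l!=2^{-k}$. So every column with $\xi_j\in[a,2a]$ is within $2^{1-k}\sqrt m$ of the span of the $k$ vectors
$$\big(t_i^le^{-2at_i}+(\beta-t_i)^le^{-2a(\beta-t_i)}\big)_{i=1}^m,\qquad0\le l<k.$$
The frequencies are covered by $R$ such intervals, and hence $\omega_{Rk}\le2^{1-k}\sqrt m$. Taking $k=\lceil\frac12\log_2(4+4mD_{\rm in}/\lambda)\rceil$ makes the second term of (1.2) at most 1. ∎

The electron-gas kernel of [1, Section 7] has the form (iii) with $R=10$. For this kernel and $y_{\rm in}=0$, Theorem 5.1 replaces a guarantee that is exponential in $1/\lambda$ by one that is polynomial in $\log(1/\lambda)$. The sizes of the two grids enter only through logarithms.

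**Remark 6.2 (Comparison with the effective dimension).** The bound (1.2) can be polynomially smaller than the square root of the effective dimension
$$d_\lambda=\max_{x\ge0,\ \langle\mathbf 1,x\rangle=1}\operatorname{tr}\big(AXA^\top(\lambda I+AXA^\top)^{-1}\big),\qquad X=\operatorname{Diag}(x).$$
Let $A=\operatorname{Diag}(j^{-\vartheta})$ and $\lambda\le1$, and suppose $n\ge k=\lfloor\lambda^{-1/(1+2\vartheta)}\rfloor$. Taking $x$ uniform on the first $k$ coordinates gives $d_\lambda\ge k/2$. So $\sqrt{d_\lambda}$ is at least of order $\lambda^{-1/(2+4\vartheta)}$. For bounded $D_{\rm in}$, Corollary 6.1(ii) gives $\Theta=O(\lambda^{-1/(3+4\vartheta)})$.
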